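# Averaging Accelerates Distributed Estimation for Every Convex Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

In the CEASE algorithm of Fan, Guo and Wang, each machine solves a gradient-corrected local problem and the solutions are averaged. If the objective has a Lipschitz Hessian, averaging squares the contraction factor. We ask what it achieves when the penalty is merely convex. We first show that the squared factor still holds in the limit, for every convex penalty and almost every linear tilt of the loss. We then determine how quickly the gain appears. In Gaussian linear regression with $p$ variables and $n$ samples per machine, an averaged iteration essentially applies the heat semigroup to a proximal map. Hence, inside an explicit radius and for an explicit range of $T$, the error after $T$ iterations shrinks by $(Cp/(nT))^{T/2}$, compared with the known $(Cp/n)^{T/2}$. The constant does not depend on the penalty, the dimension or the covariance, and we prove a matching lower bound for the algorithms. When $n\asymp p$, the result needs a new local calibration step. For randomly perturbed regression vectors, it then lowers the number of rounds needed for statistical precision on $m$ machines from $O(\log m)$ to $O(\log m/\log\log m)$.

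## 1 Introduction

When a sample is spread over many machines, penalized estimators are usually computed by alternating local optimization with the exchange of a few vectors. The simplest way to combine local solutions is to average them, since their errors then cancel to first order. This reasoning requires the solution to depend smoothly on the data, which fails for most penalties and constraints in use.

Multi-round methods based on gradient-corrected local losses include DANE (Shamir et al., 2014) and CSL (Jordan et al., 2019; Wang et al., 2017). Fan, Guo and Wang (2019), henceforth FGW, analyze them with a general convex penalty under the name CEASE. Suppose that the objective is $\rho$-strongly convex and the local Hessians are within $\delta\ll\rho$ of the global one. They show that an iteration contracts the error by $O(\delta/\rho)$, which is of order $\sqrt{p/n}$ in statistical models. With a Lipschitz Hessian, averaging improves this to $O(\delta^2/\rho^2)$. For a nonsmooth penalty their theory gives no benefit from averaging, and their $\ell_1$ experiment, in which $p>n$, shows none.

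Other work also points to a conflict between averaging and nonsmoothness. Zhang et al. (2013) show that one-shot averaging can fail without smoothness, and Yuan et al. (2021) and Bolouri (2026) describe its drawbacks for sparse penalties. Later methods that exploit similar Hessians improve the rate mainly for large $\delta/\rho$, and their guarantees remain linear (Hendrikx et al., 2020; Kovalev et al., 2022; Jiang et al., 2024). Averaged Newton steps can be debiased by rescaling the local Hessian or the ridge parameter (Dereziński et al., 2020; Zhang and Pilanci, 2023; Romanov et al., 2024), but these corrections concern linear systems. Na et al. (2023) obtain superlinear rates for smooth problems by accumulating Hessian matrices over iterations. To our knowledge, no existing result shows that averaging local solutions improves on the factor $\sqrt{p/n}$ for a general convex penalty.

In this paper we show that it does, and we find the size of the improvement.

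- For general smooth losses and every convex penalty, the squared factor holds asymptotically for almost every linear tilt (Theorem 3.1).
- In Gaussian regression, the mean contraction factor over $T$ iterations is $O(\sqrt{p/(nT)})$, down to an explicit floor (Theorem 4.1). This order is attained by a separable penalty (Theorem 4.2).
- A calibration step removes the term $p/n$ from the floor without extra communication. For randomly perturbed regression vectors and $n\asymp p$, statistical precision then takes $O(\log m/\log\log m)$ rounds for every convex penalty. For the Lasso it takes $O(\log\log m)$ rounds under mild conditions (Corollary 4.1).

The proofs rest on the principle that a Lipschitz map is nearly affine at most points and most scales. This goes back to Dorronsoro (1985), and our use of the heat semigroup is inspired by Hytönen and Naor (2016). Generic tilts are a familiar source of regularity in optimization (Drusvyatskiy and Lewis, 2011). Analyzing one iteration by Gaussian comparison follows Thrampoulidis et al. (2014) and Chandrasekher et al. (2023). Our main observation is that an averaged iteration measures the nonlinearity of a proximal map at a single scale, and never returns to that scale.

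Section 2 describes the algorithms. Sections 3 and 4 contain the deterministic and statistical results, and Section 5 discusses their limits. All proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_A^2=v^\top Av$. The proximal map is $\mathrm{prox}_h(x)=\operatorname{argmin}_u\{h(u)+\|u-x\|^2/2\}$. The heat semigroup is $H_sP(x)=\mathbb E P(x+\sqrt s\,\xi)$ with $\xi\sim N(0,I_p)$. The letters $C,c$ denote positive absolute constants that may change from line to line.

## 2 The algorithms

### 2.1 Problem setup

There are $m\ge2$ machines with $n$ samples each, and $N=mn$. Machine $k$ holds a convex $C^2$ loss $f_k$ on $\mathbb R^p$. The penalty $g$ is any deterministic proper closed convex function, so constraints are allowed. The goal is to compute
$$\hat\theta=\operatorname{argmin}_\theta\{f(\theta)+g(\theta)\},\qquad f=\frac1m\sum_{k=1}^mf_k .$$

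**Algorithm 1** (CEASE with averaging; Algorithm 4 of FGW). Given $\theta_0$ and $\alpha\ge0$, repeat:

1. The center collects the local gradients and broadcasts $\nabla f(\theta_t)$.
2. Machine $k$ computes
$$\theta_{t,k}=\operatorname{argmin}_\theta\Big\{f_k(\theta)+g(\theta)-\langle\nabla f_k(\theta_t)-\nabla f(\theta_t),\theta\rangle+\frac\alpha2\|\theta-\theta_t\|^2\Big\}.$$
3. The center broadcasts $\theta_{t+1}=m^{-1}\sum_k\theta_{t,k}$.

### 2.2 A calibrated version for least squares

Even for $g=0$, Algorithm 1 has a relative bias of order $p/n$, caused by inverting a sample covariance matrix. The following variant corrects this bias for every penalty. Let $\hat\Sigma_k'$ and $\hat\Sigma_k''$ be the sample second-moment matrices of the covariates in the two halves of the $k$th sample.

**Algorithm 2** (calibrated CEASE). Replace step 2 as follows. Machine $k$ defines
$$\theta(\gamma)=\operatorname{argmin}_\theta\Big\{g(\theta)+\langle\nabla f(\theta_t),\theta\rangle+\frac\gamma2\|\theta-\theta_t\|^2_{\hat\Sigma_k'}\Big\}$$
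and returns $\theta_{t,k}=\theta(\gamma)$, where $\gamma>0$ solves
$$\gamma\,\|\theta(\gamma)-\theta_t\|_{\hat\Sigma_k'}=\|\theta(\gamma)-\theta_t\|_{\hat\Sigma_k''}.\tag{2.1}$$

Thus $\gamma$ is the ratio of the out-of-sample length of the step to its in-sample length. Equation (2.1) is scalar and is solved locally. Under the conditions of Section 4, it determines $\theta_{t,k}$ uniquely with high probability (Lemma A.1).

## 3 Deterministic analysis

We keep the strong convexity and homogeneity conditions of FGW and drop their condition on the smoothness of the Hessian.

**Assumption 3.1.** On some ball around $\hat\theta$, the function $f+g$ is $\rho$-strongly convex, each $f_k+g$ is $\rho_0$-strongly convex, and $\|\nabla^2f_k-\nabla^2f\|\le\delta$. Here $\rho>0$, $\rho_0\geq0$ and $\rho_0+\alpha>0$.

**Theorem 3.1.** There is a Lebesgue-null set $\mathcal Z\subset\mathbb R^p$, depending only on $f+g$, with the following property. Let $b\notin\mathcal Z$, and suppose that the tilted losses $f_k-\langle b,\cdot\rangle$ satisfy Assumption 3.1. Then Algorithm 1, applied to these losses, satisfies
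$$\limsup_{\theta_t\to\hat\theta}\frac{\|\theta_{t+1}-\hat\theta\|}{\|\theta_t-\hat\theta\|}\le\frac{\alpha}{\rho+\alpha}+\frac{\delta^2}{(\rho+\alpha)(\rho_0+\alpha)}.$$

For $\alpha=0$ the bound is $\delta^2/(\rho\rho_0)$, exactly the limiting factor that FGW obtain with a Lipschitz Hessian. In a generalized linear model with canonical link, the responses enter the algorithm only through the tilt $b=N^{-1}\sum_iy_ix_i$. So $b\notin\mathcal Z$ almost surely if the responses have a conditional density and the design has full column rank.

The exceptional set cannot be removed. Take $p=1$, $m=2$, $\alpha=0$, $g(\theta)=|\theta|$ and $f_{1,2}(\theta)=(\rho\pm\delta)\theta^2/2-\theta$. Then $\hat\theta=0$, and $\theta_{t+1}=\delta\theta_t/(2\rho+2\delta)$ for all small $\theta_t>0$.

Theorem 3.1 does not say when the improvement starts. We next show that the waiting time can be bounded uniformly over penalties and dimensions.

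## 4 Statistical analysis

From now on $f_k(\theta)=(2n)^{-1}\sum_{i\in\mathcal I_k}(y_i-x_i^\top\theta)^2$, where $\mathcal I_k$ indexes the $k$th sample. We take $n$ even and $\alpha=0$.

**Assumption 4.1.**

- Given $\theta^*$, the samples are i.i.d. with $x_i\sim N(0,\Sigma)$ and $y_i\mid x_i\sim N(x_i^\top\theta^*,\sigma^2)$, where $\Sigma\succ0$ and $\sigma>0$.
- $\theta^*\sim N(\theta^\circ,\tau^2\Sigma^{-1})$ for an arbitrary $\theta^\circ$ and some $\tau\ge0$. The case $\tau=0$ is that of a fixed parameter.
- $\log N\le p\le c_0n$, where $c_0$ is a sufficiently small absolute constant.

Let $\hat\Sigma=N^{-1}\sum_ix_ix_i^\top$, and define
$$\eta=\frac pn,\qquad r_t=\|\theta_t-\hat\theta\|_{\hat\Sigma},\qquad r_*=\sqrt{\sigma^2/m+n\tau^2}.$$
The floor of the contraction factor is
$$\varphi=\sqrt{\frac{\eta\log m}{m}}+\begin{cases}\eta+n^{-1/2}&\text{for Algorithm 1},\\ n^{-1/4}&\text{for Algorithm 2}.\end{cases}$$
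Unless one algorithm is named, each result applies to both, with the corresponding $\varphi$. To permit a union bound over scales, we use the interval $\mathcal R=[N^{-N}r_*,N^Nr_*]$.

### 4.1 General convex penalties

Put $h(u)=g(\hat\Sigma^{-1/2}u)$, $P=\mathrm{prox}_h$ and $z=\hat\Sigma^{-1/2}N^{-1}\sum_iy_ix_i$. Then $\hat\Sigma^{1/2}\hat\theta=P(z)$.

**Proposition 4.1.** Under Assumption 4.1, the following hold with probability at least $1-C/N$, simultaneously for all $\theta_t$.

(a) $r_{t+1}\le C\sqrt\eta\,r_t\le r_t/8$.

(b) If $r_t\in\mathcal R$, there is $s_t\in[r_t^2/n,\,4r_t^2/n]$ such that
$$\big\|\hat\Sigma^{1/2}(\theta_{t+1}-\hat\theta)-[H_{s_t}P(z)-P(z)]\big\|\le C\varphi\,r_t.$$

Part (a) is the known rate. It corresponds to the trivial bound $\|H_sP-P\|\le\sqrt{sp}$. That bound can be sharp at any one scale $s$, but at a random point $z$ it cannot be sharp at many scales. This leads to our main result.

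**Theorem 4.1.** Let Assumption 4.1 hold and $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon-C/N$, for all initial values with $r_0\le r_*$ and all $T\ge1$,
$$r_T\le\max\bigg\{\Big[C\Big(\varphi+\sqrt{\frac{\eta}{\varepsilon T}}\Big)\Big]^Tr_0,\ \ N^{-N}r_*\bigg\}.$$

No property of $g$ and no condition number appears, and $\theta_0$ may depend on the data. We have $\varphi=O(\sqrt{\eta/T})$ when
$$T\le\min\Big\{\frac m{\log m},\,p,\,\frac np\Big\}\ \text{ for Algorithm 1},\qquad T\le\min\Big\{\frac m{\log m},\,\frac p{\sqrt n}\Big\}\ \text{ for Algorithm 2}.$$
Use Algorithm 1 if $p\le n^{3/4}$ and Algorithm 2 otherwise. For fixed $\varepsilon$ and all $T\le\min\{m/\log m,\,p,\,n^{1/4}\}$, the factor in the theorem is then $(Cp/(nT))^{T/2}$. This is what the linear theory would give if each machine held $nT$ samples.

The next theorem shows that neither the rate nor the radius can be improved for these algorithms.

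**Theorem 4.2.** Let Assumption 4.1 hold with $\Sigma=I$, and let $c_1>0$ be a sufficiently small absolute constant. Each conclusion below holds with probability at least $1-C/N-Ce^{-cp}$.

(a) Let $T\ge1$ satisfy $\varphi\le c_1\sqrt{\eta/T}$. There is a deterministic separable convex penalty, not depending on $\theta^\circ$, for which every run with $r_0=r_*$ has
$$r_T\ge\big(\sqrt{\eta/T}/112\big)^Tr_0.$$

(b) Let $\varphi\le c_1\sqrt\eta$, $\tau=0$ and $\theta^*=0$, and let $g$ be the indicator of the nonnegative orthant. Then $r_{t+1}\ge c\sqrt\eta\,r_t$ whenever $r_*\le r_t\le N^Nr_*$.

The penalty in (a) is infinitely differentiable, with Hessian between $I/4$ and $4I$. The worst case therefore comes from small oscillations of the curvature at many scales, and needs no kink.

### 4.2 The Lasso

For the $\ell_1$ penalty the gain comes much sooner. Let $\kappa=p^{-1}\sum_i\sqrt{\Sigma_{ii}(\Sigma^{-1})_{ii}}\ge1$ be the average square root of the variance inflation factors.

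**Theorem 4.3.** Let Assumption 4.1 hold, $g=\lambda\|\cdot\|_1$ and $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon-C/N$, whenever $r_t\in\mathcal R$,
$$r_{t+1}\le C\varphi\,r_t+C\min\bigg\{\sqrt{\frac{\kappa\eta}\varepsilon}\Big(\frac{r_t}{r_*}\Big)^{1/3}r_t,\ \ \lambda\sqrt{\frac p{\lambda_{\min}(\Sigma)}}\bigg\}.$$

To illustrate, fix $\theta^*$ and $\varepsilon$, let $\Sigma$ have eigenvalues of order one, and take $\lambda=O(\sigma\sqrt{\log p/N})$. If $n\le p^2$ and $m/\log m\ge n/p$, then Algorithm 1 has $\varphi\asymp\eta$. Within $\mathcal R$ it contracts by the squared factor $O(p/n)$, except when
$$\eta^{3/2}\le r_t/r_*\le\sqrt{\eta^{-1}\log p}.$$
By Proposition 4.1(a), it spends only $O(1+\log\log p/\log(1/\eta))$ iterations there. No sparsity or support recovery is required.

### 4.3 Number of communication rounds

**Corollary 4.1.** Let Assumption 4.1 hold, $r_0\le r_*$ and $m\to\infty$. With probability tending to one, Algorithm 2 achieves $r_T\le r_*/m$ with

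(a) $T=O(\log m/\log\log m)$ for every convex penalty;

(b) $T=O(\log\log m)$ for the $\ell_1$ penalty, if $\kappa=O(1)$ and $m\le n^{O(1)}$.

The statistical meaning depends on $\tau$. For $\tau=0$, the statistical error $\sigma\sqrt{p/N}$ equals $\sqrt\eta\,r_*$. Theorem 4.1 then mainly concerns accurate computation of $\hat\theta$, and Theorem 4.2(b) shows that this restriction is real.

Now perturb an arbitrary $\theta^\circ$ by about one local standard error, so that $\tau=\sigma/\sqrt n$ and $r_*\asymp\sigma$. If $n\asymp p$, the corollary takes any initial error $r_0\le\sigma$ to $o(\sigma\sqrt{p/N})$. The guarantees for CSL and CEASE require order $\log m$ rounds for this task.

An averaged iteration uses two rounds, and two CSL rounds already contract by $O(\eta)$. So for large $n/p$ averaging saves sequential local solves. The saving in rounds appears for Algorithm 2 once $T\gg n/p$.

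## 5 Discussions

Averaging improves the contraction of CEASE for every convex penalty, and $\sqrt{p/(nT)}$ is the exact worst-case order of the mean factor until the floor is reached. Several limitations remain. First, the nonasymptotic results use Gaussian covariates, squared loss and $n\ge Cp$. They do not cover the logistic experiment of FGW with $p>n$. Second, Theorem 4.2 concerns these two algorithms, and is not a lower bound for all protocols. For $m\gg p$, for example, the machines could assemble a Hessian column by column. Third, the term $n^{-1/4}$ comes from our comparison argument and may not be optimal.

## Appendix A. Proofs

### A.1 Proof of Theorem 3.1

We use a standard fact (cf. Lemma F.2 of FGW). Suppose that a closed convex function is $a$-strongly convex on $B(x,R)$ and has a subgradient $v$ at $x$ with $\|v\|<aR$. Then it has a unique minimizer, which lies within $\|v\|/a$ of $x$.

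Let $\Psi(y)=\operatorname{argmin}\{f+g-\langle y,\cdot\rangle\}$. Let $\mathcal O$ be the open set of points near which $\Psi$ is single-valued and Lipschitz. Let $\mathcal Z$ be the set of points of $\mathcal O$ where $\Psi$ is not differentiable. It is null by Rademacher's theorem. For $b$ as in the statement, the fact above and strong convexity give
$$\langle\Psi(y)-\Psi(y'),y-y'\rangle\ge\rho\|\Psi(y)-\Psi(y')\|^2\tag{A.1}$$
for $y,y'$ near $b$. Hence $b\in\mathcal O$ and $\Psi$ is differentiable at $b$. Absorb the tilt into the losses, so that $b=0$.

Write $e=\theta_t-\hat\theta$ and $\Delta_k=\nabla f_k-\nabla f$. Each $\Delta_k$ is $\delta$-Lipschitz near $\hat\theta$, and $\sum_k\Delta_k=0$. Let $\theta^+$ minimize $f+g+\frac\alpha2\|\cdot-\theta_t\|^2$. By firm nonexpansiveness, $\theta^+$ is within $\|e\|$ of both $\hat\theta$ and $\theta_t$. The $k$th local objective has the subgradient $\Delta_k(\theta^+)-\Delta_k(\theta_t)$ at $\theta^+$. For small $e$, therefore,
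$$\|\theta_{t,k}-\theta^+\|\le\delta\|e\|/(\rho_0+\alpha).$$

The local optimality condition says that $\theta_{t,k}=\Psi(y_k)$, where
$$y_k=\Delta_k(\theta_t)-\Delta_k(\theta_{t,k})+\alpha(\theta_t-\theta_{t,k})=O(\|e\|).$$
Differentiability gives $\theta_{t+1}=\Psi(\bar y)+o(\|e\|)$, with $\bar y$ the average of the $y_k$. Since $\sum_k\Delta_k=0$,
$$\bar y=\alpha(\theta_t-\theta_{t+1})+w,\qquad w=\frac1m\sum_k[\Delta_k(\theta^+)-\Delta_k(\theta_{t,k})],\qquad\|w\|\le\frac{\delta^2\|e\|}{\rho_0+\alpha}.$$
For $d=\Psi(\bar y)-\hat\theta$, inequality (A.1) gives $\rho\|d\|^2\le\langle d,\alpha e-\alpha d+w+o(\|e\|)\rangle$. Thus $(\rho+\alpha)\|d\|\le\alpha\|e\|+\|w\|+o(\|e\|)$, as required. ∎

### A.2 Proof of Proposition 4.1

From here on, $\delta=10\sqrt\eta$ and $\delta_N=10\sqrt{p/N}$. For a pair $\mathbf W=(W,W')$ of symmetric matrices within $3\delta$ of $I$, define
$$\gamma(v)=\|v\|_{W'}/\|v\|_W,\qquad D(v)=\gamma(v)Wv-v,\qquad D(0)=0.$$

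In the coordinates $u=\hat\Sigma^{1/2}\theta$, we have $f=\|u-z\|^2/2$ up to a constant. For Algorithm 1, let $W=W'$ be the local Hessian in these coordinates. For Algorithm 2, let $W,W'$ be the two half-sample matrices in these coordinates. In both cases the local step $v=u_{t,k}-u_t$ is characterized by
$$0\in\partial h(u_{t,k})+u_t-z+v+D(v).$$
Put $e=u_t-P(z)$ and $d=u_{t,k}-P(z)$, so that $\|e\|=r_t$. Since $D$ is odd, this condition reads
$$d=P\big(z+D(e-d)\big)-P(z).\tag{A.2}$$

**Lemma A.1.** Equation (A.2) has a unique solution $d(e,\mathbf W)$. It satisfies $\|d\|\le C\delta\|e\|$ and
$$\|d(e,\mathbf W)-d(e',\mathbf V)\|\le C\delta\|e-e'\|+C\big(\|W-V\|+\|W'-V'\|\big)\|e\|.$$

*Proof.* We have $\gamma=1+O(\delta)$ and
$$\nabla\log\gamma(v)=W'v/\|v\|_{W'}^2-Wv/\|v\|_W^2=O(\delta/\|v\|).$$
So $D$ is $C\delta$-Lipschitz. Also, $D(v)$ is $C\|v\|$-Lipschitz in $\mathbf W$. As $P$ is nonexpansive, the right side of (A.2) is a contraction in $d$, and both bounds follow. ∎

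**Reduction to independent blocks.** Let $X$ be the design matrix. By rotational invariance, $U=X(X^\top X)^{-1/2}$ is uniform among matrices with orthonormal columns and is independent of $\hat\Sigma$. Moreover,
$$z=\hat\Sigma^{1/2}\theta^*+N^{-1/2}U^\top(y-X\theta^*),\tag{A.3}$$
and the last term is $N(0,\sigma^2I/N)$ given $(X,\theta^*)$. Hence $U$ is independent of $(\hat\Sigma,z)$.

Let $NS$ be an independent standard Wishart matrix with $N$ degrees of freedom. Then $\mathbf G=\sqrt N\,US^{1/2}$ is a standard Gaussian matrix independent of $(\hat\Sigma,z)$, and $X\hat\Sigma^{-1/2}=\mathbf GS^{-1/2}$. The matrices in (A.2) therefore have the form $S^{-1/2}(G^\top G/n')S^{-1/2}$. Here $G$ is a block of $n'$ rows of $\mathbf G$, with $n'=n$ for Algorithm 1 and $n'=n/2$ for Algorithm 2.

The singular values of such a block lie in $\sqrt{n'}\pm3\sqrt p$, except with probability $2e^{-2p}\le2/N^2$. So with probability at least $1-C/N$,
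$$\|G^\top G/n'-I\|\le\delta\ \text{ for all blocks},\qquad\|S-I\|\le\delta_N,\qquad\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le\delta_N.\tag{A.4}$$
On this event Lemma A.1 gives part (a). It also shows that deleting the factors $S^{-1/2}$ changes $d$ by at most $C\delta_N\|e\|\le C\varphi\|e\|$.

**Uniform concentration.** We clip each Gram matrix as follows. Project $G/\sqrt{n'}$ onto the operator-norm ball of radius 2, form its Gram matrix, and project that onto the symmetric matrices within $\delta$ of $I$. Both projections are in Frobenius norm. The result is a $C/\sqrt n$-Lipschitz function of $G$, and equals $G^\top G/n'$ on (A.4). Let $\tilde d_k(e)$ solve (A.2) with the clipped matrices of machine $k$.

Condition on $(\hat\Sigma,z)$. For fixed $e$ and a unit vector $a$, the variable $m^{-1}\sum_k\langle a,\tilde d_k(e)\rangle$ is a $C\|e\|/\sqrt N$-Lipschitz function of $\mathbf G$. Choose a $1/2$-net of the sphere for $a$. Choose also a set that approximates every $e$ with $\|e\|\in\mathcal R$ to within $\|e\|/\sqrt m$. There are $O(N\log N)$ dyadic shells and $\log N\le p$, so both sets can have log-cardinality at most $Cp\log m$. Gaussian concentration, a union bound and Lemma A.1 give, with probability at least $1-1/N$,
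$$\Big\|\frac1m\sum_k\tilde d_k(e)-\mathbb E\tilde d_1(e)\Big\|\le C\sqrt{\frac{\eta\log m}m}\,\|e\|\qquad\text{whenever }\|e\|\in\mathcal R.$$
Part (b) now follows from the next lemma. ∎

**Lemma A.2.** For fixed $h$, $z$ and $e\ne0$, there is $s\in[\|e\|^2/n,4\|e\|^2/n]$ such that
$$\|\mathbb E\tilde d_1(e)-[H_sP(z)-P(z)]\|\le C\varphi\|e\|.$$

*Proof for Algorithm 1.* Replacing $e-d$ by $e$ in (A.2) costs $C\eta\|e\|$. Removing the clipping then costs $C\|e\|/N$ in expectation, by Cauchy–Schwarz. We can write
$$(G^\top G/n-I)e=(\chi^2/n-1)e+(\chi/n)\|e\|\xi^\perp,$$
where $\chi^2\sim\chi_n^2$ and $\xi^\perp$ is the projection of an independent $\xi\sim N(0,I)$ onto $e^\perp$. The expected distance from this vector to $\|e\|\xi/\sqrt n$ is at most $C\|e\|/\sqrt n$. The claim follows with $s=\|e\|^2/n$.

*Proof for Algorithm 2.* We may assume that $h$ is finite. Indeed, the proximal maps of its Moreau envelopes converge pointwise to $P$. The solutions of (A.2) then converge as well, and the claim passes to the limit by dominated convergence, along a subsequence on which $s$ converges.

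Put $u=P(z)+e$ and
$$\psi(v)=\|e\|^{-2}\big[h(u+\|e\|v)+\|e\|\langle u-z,v\rangle\big].$$
Then $\mathrm{prox}_\psi(w)=[P(z+\|e\|w)-u]/\|e\|$, and $\mathrm{prox}_\psi(0)$ is a unit vector. The vector $V=(\tilde d_1(e)-e)/\|e\|$ solves $V=\mathrm{prox}_\psi(-D(V))$. Set $\bar r=\mathbb E\|V\|$ and $\bar\gamma=\mathbb E\gamma(V)$, both of which are $1+O(\delta)$. Taking $s=2\bar r^2\|e\|^2/n$, it suffices to show that, for every unit vector $a$,
$$\big\langle a,\ \mathbb EV-\mathbb E\,\mathrm{prox}_\psi(\bar r\xi/\sqrt{n'})\big\rangle=O(n^{-1/4}).\tag{A.5}$$
This is trivial for bounded $n$, so let $n\to\infty$. All $O_{\mathbb P}$ terms below are uniform in $p$, $\psi$ and $a$. Clipping is active only with probability $O(1/n)$.

*Step 1: freezing the multiplier.* Let $G,G'$ be the two blocks, and $W,W'$ their clipped Gram matrices. The variables $\|V\|$, $\gamma(V)$ and $\langle a,V\rangle$ are $C/\sqrt n$-Lipschitz in $(G,G')$. They are therefore within $O_{\mathbb P}(n^{-1/2})$ of their means.

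Let $V_0$ minimize $\frac{\bar\gamma}2\|v\|_W^2+\psi(v)$. The vector $V$ minimizes the same function with $\gamma(V)$ in place of $\bar\gamma$, so $\|V-V_0\|=O_{\mathbb P}(n^{-1/2})$. Since $V_0$ is independent of $G'$, we have $\|V_0\|_{W'}=\|V_0\|+O_{\mathbb P}(n^{-1/2})$. Together with $\gamma(V)\|V\|_W=\|V\|_{W'}$, this gives
$$\Big(\frac{\|GV_0\|^2}{n'},\ \|V_0\|^2,\ \langle a,V_0\rangle\Big)=\Big(\frac{\bar r^2}{\bar\gamma^2},\ \bar r^2,\ \langle a,\mathbb EV\rangle\Big)+O_{\mathbb P}(n^{-1/2}).\tag{A.6}$$

*Step 2: Gaussian comparison.* For $x\in[0,1]^3$, let $A=\bar\gamma/2+x_1$ and
$$\Phi(x)=\min_{\|v\|\le2}\big\{A\|Gv\|^2/n'+x_2\|v\|^2+x_3\langle a,v\rangle+\psi(v)\big\}.$$
Let $\tilde\xi$ be the projection of $\xi/\sqrt{n'}$ onto the ball of radius $\delta$, and put $\ell(v)=\|v\|-\langle\tilde\xi,v\rangle$. Define $\Phi_1(x)$ like $\Phi(x)$, with $\ell(v)^2$ in place of $\|Gv\|^2/n'$. When $\|G\|\le2\sqrt{n'}$ and $\|v\|\le 2$,
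$$A\|Gv\|^2/n'=\max_{\|w\|\le16}\big\{\langle w,Gv\rangle/\sqrt{n'}-\|w\|^2/(4A)\big\}.$$
In the auxiliary problem of Lemma B.2, with probability tending to one, this maximum becomes $A(\|v\|\|\xi'\|-\langle\xi,v\rangle)^2/n'$. That equals $A\ell(v)^2+O_{\mathbb P}(n^{-1/2})$, uniformly in $v$. Also, $\Phi_1(x)$ is $C/\sqrt n$-Lipschitz in $\xi$. By Lemma B.2, for each $x$, both $\Phi(x)$ and $\Phi_1(x)$ equal $\mathbb E\Phi_1(x)+O_{\mathbb P}(n^{-1/2})$.

*Step 3: from values to minimizers.* The gradient of $\bar\gamma\ell^2/2$ is
$$J(v)=\bar\gamma\,\ell(v)\big(v/\|v\|-\tilde\xi\big).$$
This is the identity plus a $C\delta$-Lipschitz map that vanishes at 0. The same is true of $v\mapsto\bar\gamma Wv$. So, when clipping is inactive, both objectives at $x=0$ are $\frac12$-strongly convex. Their unconstrained minimizers, $V_0$ and $V_1$, have norm $1+O(\delta)<2$.

Adding $t$ times a $C$-Lipschitz function $B$ to such an objective changes its minimum by $t\,B(\text{minimizer})+O(t^2)$. Apply this to each coordinate of $x$ with $t=n^{-1/4}$. Step 2 and (A.6) yield
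$$\big(\ell(V_1),\ \|V_1\|,\ \langle a,V_1\rangle\big)=\big(\bar r/\bar\gamma,\ \bar r,\ \langle a,\mathbb EV\rangle\big)+O_{\mathbb P}(n^{-1/4}).$$
Thus $J(V_1)=V_1-\bar r\tilde\xi+O_{\mathbb P}(n^{-1/4})$ in norm, and optimality gives
$$V_1=\mathrm{prox}_\psi\big(V_1-J(V_1)\big)=\mathrm{prox}_\psi(\bar r\xi/\sqrt{n'})+O_{\mathbb P}(n^{-1/4}).$$
Finally, $\langle a,\mathrm{prox}_\psi(\bar r\xi/\sqrt{n'})\rangle$ is within $O_{\mathbb P}(n^{-1/2})$ of its mean. The left side of (A.5) is deterministic, so (A.5) follows. ∎

### A.3 Proof of Theorem 4.1

Condition on a design with $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$, which holds on (A.4). By (A.3), $z$ is Gaussian with covariance at least $\nu^2I$, where $\nu^2=r_*^2/(2n)$. Its law is therefore a mixture of laws $N(\mu,\nu^2I)$. In the notation of Lemma B.1, Markov's inequality gives $\sum_j\beta_j^2\le C/\varepsilon$ with conditional probability at least $1-\varepsilon$.

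Intersect this event with that of Proposition 4.1. The errors decrease, so we may assume that $r_t\in\mathcal R$ for all $t<T$. From $r_{t+1}\le r_t/8$ we get $s_{t+1}\le s_t/16$ and $s_1\le\nu^2/8$. Hence $s_1,s_2,\dots$ lie in distinct windows of Lemma B.1, and
$$\sum_{t<T}\beta(s_t)^2\le1+C/\varepsilon.$$
Proposition 4.1(b) gives $r_{t+1}/r_t\le C\varphi+2\sqrt\eta\,\beta(s_t)$. By the arithmetic–geometric mean and Cauchy–Schwarz inequalities,
$$\Big(\frac{r_T}{r_0}\Big)^{1/T}\le C\varphi+2\sqrt\eta\Big(\frac1T\sum_{t<T}\beta(s_t)^2\Big)^{1/2}\le C\Big(\varphi+\sqrt{\frac\eta{\varepsilon T}}\Big).\qquad∎$$

### A.4 Proof of Theorem 4.2

We first return to Euclidean coordinates. Let $Q=\mathrm{prox}_g$ and $z'=\hat\theta-\nabla f(\hat\theta)$, so that $\hat\theta=Q(z')$. The optimality condition for $\theta_w=\hat\Sigma^{-1/2}P(z+w)$ is
$$\theta_w=Q\big(z'+(I-\hat\Sigma)(\theta_w-\hat\theta)+\hat\Sigma^{1/2}w\big).$$
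On (A.4) this implies $P(z+w)-P(z)=Q(z'+w)-Q(z')+O(\delta_N\|w\|)$. Proposition 4.1 therefore gives
$$r_{t+1}=\|H_{s_t}Q(z')-Q(z')\|+O(\varphi r_t)\qquad\text{for }r_t\in\mathcal R.\tag{A.7}$$
Also, $\Lambda(z')=X^\top y/N$, where $\Lambda(x)=x+(\hat\Sigma-I)Q(x)$ is the identity plus a $\delta_N$-Lipschitz map.

**Part (a).** *The penalty.* Set
$$a=\frac1{4\sqrt T},\qquad b=\frac{28}{a\sqrt\eta}=112\sqrt{T/\eta},\qquad\omega_j=b^j\sqrt n/r_*.$$
The number $b$ is large because $c_0$ is small. For $0\le j\le T$, define
$$S_j(x)=a\sum_{0\le i<j}\cos(\omega_ix),\qquad q_j(x)=\frac a{\omega_j}\cos(S_j(x))\sin(\omega_jx),$$
and put $q(x)=x/2+\frac14\sum_{j<T}q_j(x)$. Differentiation gives
$$|S_j'|\le2a\omega_j/b,\qquad|q_j''|\le Ca\omega_j,\qquad|q_j'-(S_{j+1}-S_j)\cos S_j|\le2a^2/b.$$
By Taylor's formula, $\sum_{j<T}(S_{j+1}-S_j)\cos S_j$ is within $Ta^2/2$ of $\sin S_T$. Hence $|\sum_{j<T}q_j'|\le17/16$ and $1/5\le q'\le4/5$. So $q$ is the proximal map of a smooth convex function $g_1$ with $g_1'=q^{-1}-\mathrm{id}$ and $1/4\le g_1''\le4$. Take $g(\theta)=\sum_ig_1(\theta_i)$.

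Suppose that $t<T$ and $1\le\omega_t\sqrt s\le16$. For $j<t$, use $|H_sq_j-q_j|\le s\sup|q_j''|/2$. For $j>t$, use $|H_sq_j-q_j|\le2a/\omega_j$. For $j=t$, freeze the factor $\cos S_t$ using the bound on $S_t'$. Uniformly in $x$, we obtain
$$H_sq(x)-q(x)=-\frac a{4\omega_t}\Big[(1-e^{-s\omega_t^2/2})\cos(S_t(x))\sin(\omega_tx)+O(1/b)\Big].\tag{A.8}$$

*The distribution of $z'$.* We claim that, with probability at least $1-C/N-Ce^{-cp}$,
$$\frac1p\sum_{i=1}^p\cos^2(S_t(z_i'))\sin^2(\omega_tz_i')\ge\frac14\qquad\text{for all }t<T.\tag{A.9}$$
Let $x$ be a real Gaussian variable with variance at least $\omega_0^{-2}$. Then $|\mathbb E\cos\omega x|\le e^{-\omega^2/(2\omega_0^2)}$. It follows that $\mathbb E\sin^2(\omega_tx)\ge0.43$ and $\mathbb ES_t(x)^2\le a^2(T+1)\le1/8$. Since $\cos^2S\ge1-S^2$, we get $\mathbb E\cos^2(S_t(x))\sin^2(\omega_tx)\ge0.3$. For independent coordinates of this kind, Hoeffding's inequality bounds the failure probability of (A.9) by $Te^{-p/200}$.

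Now condition on a design with $\|\hat\Sigma-I\|\le\delta_N$. The vector $X^\top y/N$ is Gaussian with covariance $\omega_0^{-2}(I+O(\delta_N))$. Write its mean as $\Lambda(\mu)$. The diffeomorphism $\Lambda$ satisfies
$$\|\Lambda(x)-\Lambda(\mu)\|\ge(1-\delta_N)\|x-\mu\|,\qquad|\det\nabla\Lambda|\le(1+\delta_N)^p.$$
So the density of $z'$ is at most $e^{C\delta_Np}$ times that of $N(\mu,\sigma_1^2I)$, for some $\sigma_1\ge\omega_0^{-1}$. For small $c_0$, the failure probability is at most $Te^{-p/400}$. Since $n^{-1/2}\le\varphi\le c_1\sqrt{\eta/T}$, we have $T\le p$, and the claim follows. The same inequality gives $b\le N$.

*The recursion.* Let $R_t=\omega_tr_t/\sqrt n$, so that $R_0=1$. Suppose that $t<T$ and $1\le R_t\le8$. Then $r_t\in\mathcal R$ and $1\le\omega_t\sqrt{s_t}\le16$. By (A.9), the leading term in the bracket of (A.8) has root mean square $M_t\in[0.19,1]$ over the coordinates of $z'$. Since $ab\sqrt\eta/4=7$, equation (A.7) gives
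$$R_{t+1}=7\big[M_t+O(1/b)+O(c_1)\big]\in[1,8].$$
By induction $R_T\ge1$, that is, $r_T\ge b^{-T}r_*$.

**Part (b).** Here $Q$ acts coordinatewise as $q(x)=x_+$, and $\Lambda(0)=0$. With the stated probability,
$$\|z'\|\le2\|X^\top y/N\|\le C\sigma\sqrt{p/N}.$$
If $r_t\ge r_*$, then $s_t\ge\sigma^2/N$, so at least half of the coordinates satisfy $|z_i'|\le C\sqrt{s_t}$. On these coordinates,
$$H_{s_t}q(z'_i)-q(z'_i)=\sqrt{s_t}\,\mathbb E\big(\xi_1-|z_i'|/\sqrt{s_t}\big)_+\ge c\sqrt{s_t}.$$
Now (A.7) gives $r_{t+1}\ge(c\sqrt\eta-C\varphi)r_t$, which proves the claim for small $c_1$. ∎

### A.5 Proof of Theorem 4.3

Condition as in Section A.3. We have $x-P(x)\in\hat\Sigma^{-1/2}[-\lambda,\lambda]^p$, and $H_s$ fixes the identity map. Hence
$$\|H_sP-P\|\le C\lambda\sqrt{p/\lambda_{\min}(\Sigma)}.$$
With Proposition 4.1, this gives the second bound in the minimum.

For the first bound, let $A_i$ and $B_i$ be the $i$th columns of $\hat\Sigma^{1/2}$ and $\hat\Sigma^{-1/2}$. Let $\mathcal S(x)$ be the support of the Lasso solution with design $\hat\Sigma^{1/2}$ and response $x$. For almost every $x$, the matrix $\nabla P(x)$ is the orthogonal projection onto $\mathrm{span}\{A_i:i\in\mathcal S(x)\}$ (Tibshirani and Taylor, 2012). The trace of a product of two projections is at least the dimension of the intersection of their ranges. Hence
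$$\|\nabla P(x)-\nabla P(x')\|_F^2\le|\mathcal S(x)\,\triangle\,\mathcal S(x')|.$$

If the $i$th coefficient is forced to be zero, the residual is the projection of $x$ onto $\{w:|A_l^\top w|\le\lambda\text{ for }l\ne i\}$. Let $\pi_i(x)$ be the inner product of this residual with $A_i$. By the optimality conditions, $i\in\mathcal S(x)$ if and only if $|\pi_i(x)|>\lambda$. The function $\pi_i$ is $\|A_i\|$-Lipschitz. The polyhedron is invariant under translation along $B_i$, so $\pi_i(x+tB_i)=\pi_i(x)+t$. Under $N(\mu,\nu^2I)$, the variable $\pi_i$ therefore has density at most $\|B_i\|/(\nu\sqrt{2\pi})$.

Let $z_\vartheta=\mu+\nu(\zeta\cos\vartheta+\xi\sin\vartheta)$, with $\zeta,\xi$ independent standard Gaussian vectors. Its velocity is $N(0,\nu^2I)$ and is independent of $z_\vartheta$. For smooth $\chi$ with $\int|\chi'|\le2$, integration along the path gives
$$\mathbb E|\chi(\pi_i(z_\vartheta))-\chi(\pi_i(z_0))|\le\vartheta\nu\|A_i\|\,\mathbb E|\chi'(\pi_i(z_0))|\le\vartheta\|A_i\|\|B_i\|.$$
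Let $\chi$ tend to the indicator of $[-\lambda,\lambda]$ and sum over $i$. This yields $\mathbb E|\mathcal S(z_0)\triangle\mathcal S(z_\vartheta)|\le2\kappa p\vartheta$.

Taking $\sin\vartheta=2^{-j}$ in Lemma B.1(b) gives $\mathbb E\beta_j^2\le C\kappa2^{-j}$. Apply Markov's inequality to $\sum_j2^{2j/3}\beta_j^2$. With probability at least $1-\varepsilon$, we get $\beta_j\le C\sqrt{\kappa/\varepsilon}\,2^{-j/3}$ for all $j$. Since $\beta\le1$, it follows that
$$\beta(s)\le C\sqrt{\kappa/\varepsilon}\,(\sqrt s/\nu)^{1/3}\qquad\text{for all }s>0.$$
Finally $\sqrt{s_t}/\nu\le3r_t/r_*$, and Proposition 4.1 completes the proof. ∎

### A.6 Proof of Corollary 4.1

(a) Since $n\ge\log m$, we have $\varphi\le C(\log m)^{-1/4}$. Take $\varepsilon=(\log m)^{-1/4}$ and $T=\lceil5\log m/\log\log m\rceil$. For large $m$, the bracket in Theorem 4.1 is at most $(\log m)^{-1/5}$, so its $T$th power is at most $1/m$.

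(b) Take $\varepsilon=1/\log m$ and put $x_t=r_t/r_*$. While $x_t>1/m$, Theorem 4.3 gives
$$x_{t+1}\le\max\{m^{-a},Kx_t^{1/3}\}\,x_t$$
for some fixed $a>0$ and $K=O(\sqrt{\log m})$. By Proposition 4.1(a), we have $x_t\le\min\{K^{-6},1/2\}$ after $O(\log\log m)$ iterations. Each later iteration satisfies $x_{t+1}\le m^{-a}x_t$ or $x_{t+1}\le x_t^{7/6}$. Before $x_t\le1/m$, there are $O(1)$ iterations of the first kind and $O(\log\log m)$ of the second. ∎

## Appendix B. Technical lemmas

The first lemma is a Gaussian square-function estimate of Littlewood–Paley type.

**Lemma B.1.** Let $P:\mathbb R^p\to\mathbb R^p$ be 1-Lipschitz and $z\sim N(\mu,\nu^2I)$. For $s>0$ and $j\ge1$, define
$$\beta(s)=\frac{\|H_sP(z)-P(z)\|}{\sqrt{sp}}\le1,\qquad\beta_j=\sup\{\beta(s):4^{-j-1}\le s/\nu^2\le4^{-j}\}.$$

(a) $\sum_{j\ge1}\mathbb E\beta_j^2\le C$.

(b) Let $z^{(j)}=\mu+\sqrt{1-4^{-j}}\,(z-\mu)+2^{-j}\nu\xi$, with $\xi\sim N(0,I)$ independent of $z$. Then
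$$\mathbb E\beta_j^2\le C4^{-j}+\frac Cp\,\mathbb E\|\nabla P(z)-\nabla P(z^{(j)})\|_F^2.$$

*Proof.* By translation and scaling, take $\mu=0$ and $\nu=1$. Let $P=\sum_kP_k$ be the Hermite expansion by degree, and put $a_k=\mathbb E\|P_k(z)\|^2$. Then $\sum_kka_k=\mathbb E\|\nabla P(z)\|_F^2\le p$. By Mehler's formula,
$$F(s):=H_sP(\sqrt{1-s}\,z)-P(z)=\sum_k\big[(1-s)^{k/2}-1\big]P_k(z).$$
This differs from $H_sP(z)-P(z)$ by at most $s\|z\|$. For $s\le1/4$, orthogonality gives
$$\mathbb E\|F(s)\|^2+s^2\,\mathbb E\|F'(s)\|^2\le C\sum_ka_k\min\{1,ks\}^2.$$
On the $j$th window, $\|F\|$ is at most $\|F(4^{-j})\|$ plus the integral of $\|F'\|$ over the window. Minkowski's inequality then yields
$$\mathbb E\beta_j^2\le C4^{-j}+\frac Cp\sum_ka_k\,4^j\min\{1,k4^{-j}\}^2.\tag{B.1}$$
Since $\sum_j4^j\min\{1,k4^{-j}\}^2\le3k$, part (a) follows.

For (b), the $k$th term of the sum in (B.1) is at most $ka_k\min\{1,k4^{-j}\}$. For $k=1$ this is at most $p4^{-j}$. The terms with $k\ge2$ add up to at most a constant times
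$$2\sum_kka_k\big[1-(1-4^{-j})^{(k-1)/2}\big]=\mathbb E\|\nabla P(z)-\nabla P(z^{(j)})\|_F^2.\qquad∎$$

**Lemma B.2** (Thrampoulidis et al., 2014, Theorem II.1(ii)). Let $G\in\mathbb R^{n'\times p}$, $\xi\in\mathbb R^p$ and $\xi'\in\mathbb R^{n'}$ have independent standard Gaussian entries. Let $v$ and $w$ range over compact convex sets, and let $L(v,w)$ be continuous and convex–concave. Put
$$M=\min_v\max_w\{w^\top Gv+L(v,w)\},\qquad M'=\min_v\max_w\{\|v\|\langle\xi',w\rangle-\|w\|\langle\xi,v\rangle+L(v,w)\}.$$
Then $\mathbb P(|M-\mu|>t)\le2\,\mathbb P(|M'-\mu|\ge t)$ for all $\mu\in\mathbb R$ and $t>0$.
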